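# NESTED STRING-AVERAGING PROJECTION SCHEMES FOR INCONSISTENT CONVEX FEASIBILITY PROBLEMS: WHEN DOES DEPTH MATTER?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composing and averaging projections in alternation gives schemes of increasing depth: strings have depth one, and the blocks of strings of Censor and Tom have depth two. We ask whether, on the same sets, deeper schemes can do what no shallower scheme does. In the plane, every iterative step of a nested scheme is a string-averaging step whose strings and weights depend on the point. For two ellipsoids and a plane in $R^3$, the closure of the set of attainable limits grows strictly with the depth. Uniform boundedness of the schemes of depth $d$ forces convergence of all nested schemes, for every problem in $R^n$, exactly when $n\le 2$, or $n=3$ and $d\ge 2$. We also give five sets in $R^4$ on which all string-averaging and block-iterative algorithms with fixed strings, blocks and weights converge, while a scheme with two blocks of strings diverges.

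**Keywords:** Projection methods; inconsistent feasibility problem; string-averaging; blocks of strings; invariant convex sets

## 1 INTRODUCTION

This paper compares projection algorithms that use the same sets but differ in how deeply their averages are nested. Given nonempty closed convex sets $C_1,\dots,C_m$ in $V=R^n$, the **convex feasibility problem** asks for a point common to all of them. It is **inconsistent** when there is no such point. A sequential algorithm composes the projections onto the sets. The **string-averaging** algorithm of Censor, Elfving and Herman [8] averages such compositions, and the **block-iterative projections (BIP)** algorithm of Aharoni and Censor [1] composes averages of projections. Censor and Tom [9] combined the two in a **general algorithmic scheme**, which composes averages of compositions. The alternation can be continued indefinitely, as in the modular procedure of Reich and Zalas [17]; see also Barshad and Censor [5].

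For inconsistent problems, Censor and Tom proved that string-averaging converges whenever it generates a bounded sequence. This conditional statement extends to all nested schemes by the standard theory of averaged operators. It does not say which schemes generate bounded sequences, or where their limits lie. Suppose that we know how all schemes of a given depth behave on our sets, for all strings and all weights. Can further nesting produce a limit that they cannot approach? Can it produce divergence although they all stay in one bounded set?

We answer both questions, for projections without relaxation. First, we treat the limits. In the plane, and for affine subspaces, half-spaces, hyperslabs and balls in any dimension, every fixed point of a nested scheme is a fixed point of a string-averaging operator (Theorem 5.2). For two ellipsoids and a plane in $R^3$, in contrast, each depth produces limits outside the closed convex hull of the earlier ones; here we compare schemes that use all three sets (Theorem 6.3).

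Secondly, we treat convergence. Uniform boundedness at depth $d$ guarantees convergence at all depths if and only if $n\le2$, or $n=3$ and $d\ge2$. In every other case there is a counterexample with three sets that fails already at depth $d+1$ (Theorem 7.1). Moreover, in $R^4$ the scheme of [9] can diverge even though both of its special cases converge for all fixed strings, blocks and weights (Theorem 7.2).

The closest earlier work concerns affine subspaces. Aharoni, Duchet and Wajnryb [2] and Meshulam [14] bounded arbitrary products of projections onto them, and Bauschke and Tung [7] extended the boundedness to polyhedra. Reem and Censor [16, Theorem 5] transferred the affine bound to dynamic string-averaging by expanding each iterate as an average of products. Our Theorem 5.2 is a nonlinear substitute for that expansion, and our examples show that the transfer fails for general convex sets. It is known that two individual schemes can disagree about the existence of a limit; see De Pierro [12], Baillon, Combettes and Cominetti [4], and the review [10]. Here an entire class, with strings of any length and arbitrarily small weights, must be controlled at once. We know of no earlier separation of such classes.

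Sections 2 and 3 contain the definitions, and Section 4 develops the tools. The positive results are in Section 5. The example in $R^3$ is analyzed in Section 6, and the divergence results follow in Section 7.

## 2 PRELIMINARIES

The projection $P=P_C$ onto a nonempty closed convex set $C$ is characterized by $Px\in C$ and

$$\langle x-Px,\,z-Px\rangle\le0,\quad\text{for all } z\in C. \tag{1}$$

It satisfies

$$\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2. \tag{2}$$

Thus, if $P$ preserves the distance between distinct points $x$ and $y$, then $x-Px=y-Py$. If $C$ is also **strictly convex**, i.e., its boundary contains no segment, this common normal vector vanishes and $x,y\in C$.

An operator is **averaged** if it has the form $(1-\alpha)I+\alpha N$ with $0<\alpha<1$ and $N$ nonexpansive. We use the following known facts; see Bauschke and Combettes [6, Chapters 4 and 5] and Baillon, Bruck and Reich [3].

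**Proposition 2.1** Projections are averaged, and so are finite compositions and convex combinations of averaged operators. If an averaged operator $T$ on $R^n$ has a fixed point, then $T^kx$ converges to a fixed point for every $x$. Otherwise $\|T^kx\|\to\infty$ for every $x$.

## 3 NESTED PROJECTION SCHEMES

Let $P_i$ denote the projection onto $C_i$.

**Definition 3.1** Put $\mathcal A_0:=\{P_1,\dots,P_m\}$. For $d\ge1$, let $\mathcal S_d$ consist of the finite nonempty compositions of members of $\mathcal A_{d-1}$. Let $\mathcal A_d$ consist of the finite convex combinations, with positive weights, of members of $\mathcal S_d$. A member of $\mathcal S_d$, together with an expression for it, is a **scheme of depth** $d$. A scheme is **fit** if it uses all $m$ sets.

We have $\mathcal S_1\subseteq\mathcal A_1\subseteq\mathcal S_2\subseteq\cdots$. The strings form $\mathcal S_1$, the string-averaging operators form $\mathcal A_1$, and the operators of the general algorithmic scheme of [9] form $\mathcal S_2$. A BIP operator is a composition of convex combinations of single projections, each factor being called a block.

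**Algorithm 3.2 (Nested Scheme).**
**Initialization:** Fix a scheme $T$ and choose any $x^0\in V$.
**Iterative Step:** Put $x^{k+1}=T(x^k)$.

In view of Proposition 2.1, we say that $T$ **converges** if it has a fixed point and **diverges** otherwise.

Evaluating $T$ at $x$ involves finitely many projections $y\mapsto P_iy$. We call them the **steps** of $T$ at $x$, with inputs $y$ and outputs $P_iy$. Induction on the expression gives

$$Tx-x=\sum_{\text{steps}}\alpha\,(P_iy-y),\quad\text{with all coefficients }\alpha>0. \tag{3}$$

A set is **invariant** if every $P_i$ maps it into itself, and **$\mathcal S_d$-invariant** if every member of $\mathcal S_d$ does. A convex invariant set is $\mathcal S_d$-invariant for all $d$. If $Z$ is $\mathcal S_d$-invariant, $x\in Z$ and $T\in\mathcal S_d$, then induction on $d$ shows that all steps of $T$ at $x$ take place in $Z$.

**Definition 3.3** A problem is **uniformly bounded at depth** $d$, or satisfies $(B_d)$, if $\{Tx\mid T\in\mathcal S_d\}$ is bounded for one, and hence for every, $x\in V$.

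Since $\mathcal S_d$ is closed under composition, $(B_d)$ implies that all its members converge. Condition $(B_1)$ gives a common bound for all sequential orbits of a point, whatever the order of the projections. Condition $(B_2)$ does the same for dynamic string-averaging [11], with no restriction on the varying strings and weights.

**Lemma 3.4** Suppose that the sets used by a scheme $T$ have empty intersection and are strictly convex, except possibly for one hyperplane. Then $T$ has at most one fixed point.

**Proof.** Let $x\ne x'$ be fixed points. If a composition or a convex combination of nonexpansive operators preserves a distance, so does each of its components. Hence corresponding steps of $T$ at $x$ and at $x'$ preserve the distance $\|x-x'\|$. By the remark after (2), the steps onto strictly convex sets do not move their inputs.

If a hyperplane $H$ is used, all steps at $x$ therefore take place on $[x,P_Hx]$. Their displacements are nonnegative multiples of $P_Hx-x$, and they vanish by (3). In either case no step moves, so $x$ lies in all the sets used, a contradiction. ■

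## 4 TOOLS FOR THE COMPARISON OF DEPTHS

### 4.1 The Sets of Attainable Limits

Call a problem **determinate** if it has a nonempty compact convex invariant set $X$ and no fit scheme has two fixed points. Each fit scheme $T$ then has a limit $x_T\in X$ that is independent of the starting point. Define

$$\Lambda_d:=\operatorname{cl}\{x_T\mid T\in\mathcal S_d\text{ is fit}\},\qquad M_d:=\operatorname{cl}\{x_T\mid T\in\mathcal A_d\text{ is fit}\}. \tag{4}$$

These sets are compact, and $\Lambda_d\subseteq M_d\subseteq\Lambda_{d+1}$. Part (i) of the next lemma adapts Hutchinson's description [13] of the attractor of a family of contractions.

**Lemma 4.1** For a determinate problem the following hold.

(i) $\Lambda_d$ is the smallest nonempty closed $\mathcal S_d$-invariant set.

(ii) For each $i$, every point of $\operatorname{conv}\Lambda_d$ is a limit of points $x_T$, where $T\in\mathcal A_d$ is fit and has $P_i$ as one of its terms. In particular, $\operatorname{conv}\Lambda_d\subseteq M_d$.

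(iii) The closure of $\bigcup_d\Lambda_d$ is the smallest nonempty closed convex invariant set.

**Proof.** For fit $T$, the nonexpansive operators $T^j$ converge to the constant $x_T$ pointwise, hence uniformly on $X$. Also, if fit schemes $U_j$ converge uniformly on $X$ to a constant $y$, then $x_{U_j}\to y$.

Take $U_j=ST^j$ with $S,T\in\mathcal S_d$ and $T$ fit. This gives $Sx_T\in\Lambda_d$, so $\Lambda_d$ is $\mathcal S_d$-invariant. Any nonempty closed $\mathcal S_d$-invariant set contains an orbit of $T$, hence $x_T$. This proves (i).

For a convex combination $y=\sum_r\omega_rx_{T_r}$ with fit $T_r\in\mathcal S_d$, take

$$U_j=\tfrac1jP_i+\left(1-\tfrac1j\right)\sum_r\omega_rT_r^j,\qquad j\ge2 .$$

Such points $y$ are dense in $\operatorname{conv}\Lambda_d$, which proves (ii). The union in (iii) is convex by (ii), and invariance and minimality follow from (i). ■

### 4.2 Directions of Recession

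A unit vector $e$ is a **direction of recession** of a closed convex set $C$ if $C+te\subseteq C$ for all $t\ge0$. Then (1) gives $\langle P_Cx-x,e\rangle\ge0$ for all $x$. Choose coordinates $(p,t)$ with $e=(0,1)$, and let $D$ be the closure of $\{p\mid(p,t)\in C\text{ for some }t\}$. The inclusion $C\subseteq D\times R$ and (1) give, respectively,

$$(P_Dp,t)\in C\ \Longrightarrow\ P_C(p,t)=(P_Dp,t), \tag{5}$$

$$P_C(p,t)=(q,t)\ \Longrightarrow\ q=P_Dp. \tag{6}$$

**Lemma 4.2** The sets used by a divergent scheme $T$ have a common direction of recession.

**Proof.** For $j\ge2$, let $x_j$ be the fixed point of the contraction $(1-1/j)T$. A cluster point of $\{x_j\}$ would be fixed by $T$, so $\rho_j:=\|x_j\|\to\infty$. Also $\|Tx_j\|\ge\rho_j$. Pass to a subsequence along which $x_j/\rho_j\to e$.

It suffices to prove the following by induction on a scheme $S$: if $y_j/\rho_j\to e$ and $\liminf\|Sy_j\|/\rho_j\ge1$, then $Sy_j/\rho_j\to e$, and $e$ is a direction of recession of every set used by $S$.

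For $S=P_i$, apply (2) to $y_j$ and one point of $C_i$. This gives $\|y_j-P_iy_j\|=o(\rho_j)$, so $P_iy_j/\rho_j\to e$. As $P_iy_j\in C_i$, the vector $e$ is a direction of recession of $C_i$.

Every scheme $U$ satisfies $\|Uy\|\le\|y\|+\|U0\|$. Hence the hypothesis passes from a convex combination to each of its terms, and from a composition to its factors in succession. This completes the induction. ■

In the other direction, we produce divergence by sending one boundary point to infinity. This is a variant of the familiar examples of sets whose distance is not attained, such as [7, Example 4.1].

Let $D_1,\dots,D_m\subseteq R^{n-1}$ be nonempty closed convex sets, and let $q$ be an exposed point of $D_1\ne\{q\}$. Choose an affine function $f$ with $f(q)=0$ and $f>0$ on $D_1\setminus\{q\}$. The problem **lifted at** $q$ consists of the closed convex sets

$$\widehat D_1:=\{(p,t)\mid p\in D_1,\ t\ge0,\ tf(p)\ge1\},\qquad \widehat D_i:=D_i\times R\quad(i\ge2). \tag{7}$$

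For a scheme $T$ on the sets $D_i$, let $\widehat T$ be the same expression on the lifted sets.

**Lemma 4.3** (i) $\widehat T$ converges if and only if $T$ has a fixed point at which no step onto $D_1$ has output $q$.

(ii) If some nonempty compact $\mathcal S_d$-invariant set $Z\subseteq R^{n-1}$ misses $q$, then the lifted problem satisfies $(B_d)$.

**Proof.** All lifted sets recede in the direction $(0,1)$, so no step lowers $t$. By (3), every step at a fixed point $(x,t)$ of $\widehat T$ preserves $t$. By (6), these steps lie over those of $T$ at $x$. Thus $Tx=x$, and the output $q$ is excluded because no point of $\widehat D_1$ lies over $q$.

Conversely, given such an $x$, choose $t$ with $tf\ge1$ at the finitely many outputs of steps onto $D_1$. Then (5) gives $\widehat T(x,t)=(x,t)$.

For (ii), choose $t$ with $tf\ge1$ on $Z\cap D_1$. Then (5) gives $\widehat T(x,t)=(Tx,t)$ for all $x\in Z$ and $T\in\mathcal S_d$. ■

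### 4.3 Tilted Ellipsoids

Write points of $R^3$ as $(p,w)$ with $p=(s,u)$. We call the plane $w=0$ the **floor** and identify it with $R^2$. For $c,v\in R^2$, $v\neq0$, and $\rho>0$, put $\ell(p):=\langle v,c-p\rangle$ and

$$E(c,v,\rho):=\{(p,w)\mid \|p-c\|^2+(w-\ell(p))^2\le2\rho\,\ell(p)\}. \tag{8}$$

This is a solid ellipsoid lying over the disc with center $c-\rho v$ and radius $\rho\|v\|$. On it $\ell\ge0$, with equality only at the floor point $c$. Let $F$ be its intersection with the floor. On $F$ we have $\|p-c\|^2\le2\rho\ell-\ell^2\le\rho^2$, so $F$ lies within distance $\rho$ of $c$. Define the subset of the floor

$$N:=F\cup\{c+\tau v\mid\tau\ge0\}.$$

**Lemma 4.4** Let $P$ be the projection onto $E(c,v,\rho)$. Then $P(c+\tau v)=c$ for $\tau\ge0$. If $w(x)\ge0$, then $w(Px)\ge0$, and equality in the latter implies $x\in N$.

**Proof.** We need only consider $x$ outside the ellipsoid. Write $Px=(p,w)$ and $\zeta:=w-\ell(p)$. Computing the outer normal from (8) gives

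$$x-Px=\tau\big(p-c+(\rho+\zeta)v,\ \zeta\big),\qquad\tau>0. \tag{9}$$

At $c$ the normal is $(\rho v,0)$, which proves the first assertion. If $w\le0$, then $\zeta\le0$, and $0\le w(x)=w+\tau\zeta$ forces $w=\zeta=0$. Thus $\ell(p)=0$, so $Px=c$ and $x$ lies on the ray. ■

## 5 CASES IN WHICH SHALLOW SCHEMES SUFFICE

**Lemma 5.1** Let $C$ be a nonempty closed convex set in $R^n$ with $n\le2$, or an affine subspace, half-space, hyperslab or ball in any $R^n$. Then

$$P_C([a,b])\subseteq\operatorname{conv}\{a,b,P_Ca,P_Cb\},\quad\text{for all }a,b. \tag{10}$$

**Proof.** For $n=1$ and for affine subspaces, the image lies in $[P_Ca,P_Cb]$.

Let $n=2$, and suppose that the projection of some $x\in[a,b]$ violates (10). Translate so that $P_Cx=0$. By separation, some linear function $f$ is positive at all four points on the right of (10), hence also at $x$. Choose orthonormal coordinates in which $x$ lies on the positive first axis and $f(z)=\alpha z_1+\beta z_2$, with $\alpha>0$ and $\beta\ge0$. By (1), $C\subseteq\{z\mid z_1\le0\}$.

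One endpoint, say $a$, has $a_2\le0$, and then $f(a)>0$ forces $a_1>0$. The point $p=P_Ca$ has $p_1\le0$, and then $f(p)>0$ forces $p_2>0$. Therefore $\langle a,p\rangle\le0$. But (1), with $0\in C$, gives $\langle a,p\rangle\ge\|p\|^2>0$, a contradiction.

For a ball, take a plane through $a$, $b$ and the center. For a half-space or hyperslab, take a plane through $a$ and $b$ parallel to the normal vector. On this plane $P_C$ is the projection onto the section of $C$, so the planar case applies. ■

**Theorem 5.2** Suppose that $n\le2$, or that each $C_i$ is an affine subspace, half-space, hyperslab or ball.

(i) The convex hull of an invariant set is invariant.

(ii) For every scheme $T$ and every $x$ there is a string-averaging operator $S$, depending on $x$ and not necessarily fit, with $Sx=Tx$.

(iii) If the problem is determinate, then $\operatorname{conv}\Lambda_1=M_1=\Lambda_2=M_2=\cdots$.

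**Proof.** Let $A$ be invariant and $K=\operatorname{conv}A$. By (10), the set $\{x\in K\mid P_ix\in K\}$ is convex. It contains $A$, so it equals $K$. This proves (i).

For (ii), take $A=\{Sx\mid S\in\mathcal S_1\}$, so that $K=\{Sx\mid S\in\mathcal A_1\}$. This set is convex and invariant and contains every $P_ix$. Induction on $T$ gives $Tx\in K$.

For (iii), the compact convex set $\operatorname{conv}\Lambda_1$ is invariant by (i). By Lemma 4.1, it contains every $\Lambda_d$ and is contained in $M_1$. ■

For example, an inconsistent family of balls is determinate by Lemma 3.4. The limits of its fit string-averaging algorithms are therefore dense in the closed convex hull of the limits of its fit sequential algorithms, and no fit scheme has a limit elsewhere.

**Theorem 5.3** Every scheme converges in each of the following cases:

(a) $n\le2$ and $(B_1)$ holds;

(b) $n=3$ and $(B_2)$ holds;

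(c) $m=2$ and $(B_1)$ holds.

**Proof.** In case (a), apply Theorem 5.2(ii) to the powers of the scheme to see that its iterates are bounded. In case (c), $P_1P_2$ has a fixed point $a$, and the segment $[a,P_2a]$ is a bounded convex invariant set.

In case (b), suppose that $T$ diverges, and discard the sets that it does not use. Lemma 4.2 gives a common direction of recession. Use the coordinates $(p,t)$ of Section 4.2, with the corresponding planar sets $D_i$.

For any $x$, the set $Z=\operatorname{cl}\{Sx\mid S\in\mathcal S_2\}$ is compact and $\mathcal S_2$-invariant. Let $h$ be the maximum of $t$ on $Z$. No scheme lowers $t$, so the slice $Z_h=Z\cap\{t=h\}$ is also $\mathcal S_2$-invariant. By (6),

$$P_i(p,h)=(P_{D_i}p,h),\quad\text{for all }(p,h)\in Z_h. \tag{11}$$

Fix $(p^0,h)\in Z_h$, and let $K$ be the convex hull of the images of $p^0$ under all strings of the $P_{D_i}$. By (11),

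$$K\times\{h\}=\{S(p^0,h)\mid S\in\mathcal A_1\}\subseteq Z_h.$$

Theorem 5.2(i) and (11) show that this bounded convex set is invariant. Thus $T$ has a bounded orbit, a contradiction. ■

## 6 NEW LIMITS AT EVERY DEPTH

Consider the following sets in $R^3$, with projections $P_0$, $P_-$ and $P_+$:

$$C_0:=\{u=0\},\qquad C_-:=E\big((-10,3),(4,-3),1\big),\qquad C_+:=E\big((10,3),(-4,-3),1\big). \tag{12}$$

The reflection $s\mapsto-s$ exchanges the ellipsoids. On $C_-$ we have $-19\le s\le-9$ and $u\ge1$, so the three sets are pairwise disjoint. Put

$$G:=(C_-\cup C_+)\cap\{w\ge0\},\qquad X:=\operatorname{conv}(G\cup P_0G).$$

By Lemma 4.4, $P_\pm X\subseteq G$, and $P_0X\subseteq X$ because $P_0$ is affine. Thus $X$ is compact, convex and invariant. By Lemma 3.4, the problem is determinate.

We show that unlimited nesting approaches the floor, while each fixed depth stays away from it.

**Lemma 6.1** Every nonempty compact convex invariant set $K$ of (12) contains the floor points $c_\pm:=(\pm10,3,0)$.

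**Proof.** By Brouwer's theorem, the equations

$$x=P_-P_0\left(\tfrac45x+\tfrac15y\right),\qquad y=P_+P_0\left(\tfrac15x+\tfrac45y\right) \tag{13}$$

have a solution $(x,y)\in K\times K$. The pair $(c_-,c_+)$ is also a solution, by Lemma 4.4 and symmetry, since

$$P_0\left(\tfrac45c_-+\tfrac15c_+\right)=(-6,0,0)=c_-+(4,-3,0).$$

Let $\mu=\max\{\|x-c_-\|,\|y-c_+\|\}$. The operators $P_\pm$ strictly decrease the distance between distinct points of $C_0$. If $\mu>0$, then (13) makes both distances smaller than $\mu$. Hence $\mu=0$. ■

The system (13) keeps two points at once, each computed from both, whereas a composition passes on only one. This resembles Milner's two-state process that no regular expression describes [15]. The analogy guided the construction, but no result of [15] is used.

**Proposition 6.2** For the problem (12), $w>0$ on $\Lambda_d$ for every $d\ge1$.

**Proof.** On $X$ we have $w\ge0$, $u\ge0$ and $|s|\le19$. A floor point of $X$ is a convex combination of floor points of $G\cup P_0G$, so it has $|s|\le11$. By Lemma 4.4 and $u\ge0$, a point of $X$ that $P_+$ sends to the floor has $s\ge6$. By compactness there is $\gamma>0$ such that, for $x\in X$,

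$$|s(x)|\ge\tfrac{23}2\ \Longrightarrow\ w(x)\ge\gamma,\qquad\quad s(x)\le1\ \Longrightarrow\ w(P_+x)\ge\gamma. \tag{14}$$

For $\delta>0$ and $\sigma\in\Sigma:=\{-12\}\cup[0,1]$, define

$$L(\sigma,\delta):=\{x\in X\mid w\ge\delta(s-\sigma)\},\qquad Y(\delta):=\{x\in X\mid w\ge\delta(12-|s|)\}.$$

The set $L(\sigma,\delta)$ is convex and contains every point of $X$ with $w\ge31\delta$. The set $Y(\delta)$ is closed and contains the center $(-14,6,25)$ of $C_-$. By (14),

$$w\ge\min\{\gamma,\delta/2\}\quad\text{on }Y(\delta). \tag{15}$$

We claim that for every $d\ge0$ there is $\delta_d>0$ such that, for all $T\in\mathcal A_d$, $\sigma\in\Sigma$ and $0<\delta\le\delta_d$,

$$x\in L(\sigma,\delta)\ \text{ and }\ s(x)\le2^{-d}\ \Longrightarrow\ Tx\in L(\sigma,\delta). \tag{16}$$

Observe first that (16), for a given $d$, implies

$$Y(\delta)\text{ is }\mathcal S_{d+1}\text{-invariant for }0<\delta\le\delta_d. \tag{17}$$

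Indeed, a point of $Y(\delta)$ with $s\le0$ lies in $L(-12,\delta)$, so any $T\in\mathcal A_d$ sends it into $L(-12,\delta)\subseteq Y(\delta)$. Points with $s\ge0$ are covered by reflection. Now (17) and Lemma 4.1(i) give $\Lambda_{d+1}\subseteq Y(\delta_d)$, and the proposition follows from (15). It remains to prove (16) by induction.

*The case $d=0$.* Put $\delta_0=\min\{1/14,\gamma/31\}$. The operator $P_0$ changes neither $s$ nor $w$. For $P_+$, use (14). For $P_-$ and $\sigma\ge0$, note that the output has $s<0\le w$.

For $P_-$ and $\sigma=-12$, put $\varphi=w-\delta(s+12)$. Suppose that $\varphi(x)\ge0>\varphi(P_-x)$, and write $P_-x=(s,u,w)$. In the notation of (9), $\zeta\le w<\delta(s+12)$. Since $s\ge-19$,

$$\varphi(x)-\varphi(P_-x)=\tau\big[(1-4\delta)\zeta-\delta(s+14)\big]\le\tau\delta\big[-2-4\delta(s+12)\big]\le\tau\delta(28\delta-2)\le0,$$

a contradiction.

*From $d$ to $d+1$.* Put

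$$\delta':=\frac{2^{-d-1}\delta_d}{12},\qquad\delta_{d+1}:=\frac{\min\{\gamma,\delta'/2\}}{31}.$$

Both numbers are at most $\delta_d$. Since $L(\sigma,\delta)$ is convex, it suffices to treat $T=T_r\cdots T_1$ with all $T_j\in\mathcal A_d$. Let $\delta\le\delta_{d+1}$, $x_0\in L(\sigma,\delta)$ and $s(x_0)\le2^{-d-1}$, and put $x_j=T_jx_{j-1}$.

If $s(x_j)\le2^{-d}$ for all $j<r$, then repeated use of (16) gives $x_r\in L(\sigma,\delta)$.

Otherwise, let $j$ be the first index with $s(x_j)>2^{-d}$. The point $x_0$ also belongs to $L(2^{-d-1},\delta_d)$, because $w(x_0)\ge0$. Applying (16) $j$ times to this set gives

$$w(x_j)\ge\delta_d\big(s(x_j)-2^{-d-1}\big)\ge12\delta'.$$

Hence $x_j\in Y(\delta')$, and (17) gives $x_r\in Y(\delta')$. By (15), $w(x_r)\ge31\delta_{d+1}$, so again $x_r\in L(\sigma,\delta)$. ■

**Theorem 6.3** For the plane and two ellipsoids (12), and for every $d\ge1$,

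$$\Lambda_d\subsetneq M_d\subseteq\Lambda_{d+1}\qquad\text{and}\qquad\Lambda_{d+1}\not\subseteq\operatorname{conv}\Lambda_d .$$

**Proof.** By Proposition 6.2, the compact convex set $\operatorname{conv}\Lambda_d$ misses the floor. By Lemma 6.1, it is not invariant. The affine operator $P_0$ maps it into itself, since $P_0\Lambda_d\subseteq\Lambda_d$. Hence there are $i\in\{-,+\}$ and $y$ with

$$y\in\operatorname{conv}\Lambda_d,\qquad P_iy\notin\operatorname{conv}\Lambda_d. \tag{18}$$

Lemma 4.1 now gives $y\in M_d\setminus\Lambda_d$ and $P_iy\in\Lambda_{d+1}$. ■

## 7 DIVERGENCE AT A PRESCRIBED DEPTH

We now turn new limits into divergence by lifting at a point that only a deeper scheme reaches.

**Theorem 7.1** For integers $n,d\ge1$, the following are equivalent.

(i) For every problem in $R^n$ satisfying $(B_d)$, every scheme converges.

(ii) Either $n\le2$, or $n=3$ and $d\ge2$.

When (ii) fails, there are three closed convex sets in $R^n$ that satisfy $(B_d)$ and on which some $T\in\mathcal A_d$ diverges.

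**Proof.** Theorem 5.3 shows that (ii) implies (i).

Let $n=3$ and $d=1$. In the plane, let $D_1$ be the unit disc, $D_2=\{a\}$ and $D_3=\{b\}$, where $a=(2,1)$ and $b=(2,-1)$. The set $Z=\{a,b,P_1a,P_1b\}$ is invariant and misses $q=(1,0)$. The contraction $T=\frac13(P_1+P_2+P_3)$ has the unique fixed point $(5/3,0)$, whose projection onto $D_1$ is $q$. By Lemma 4.3, the problem lifted at $q$ satisfies $(B_1)$, and $\widehat T$ diverges.

Let $n=4$ and let $d$ be arbitrary. Take the sets (12), with $y$ and $i$ as in (18). In particular $y\notin C_i$. Lemma 4.1(ii) supplies a fit $T\in\mathcal A_d$ having $P_i$ as a term, with $x_T$ so close to $y$ that

$$x_T\notin C_i\qquad\text{and}\qquad q:=P_ix_T\notin\Lambda_d.$$

As a boundary point of an ellipsoid, $q$ is exposed. Lift at $q$, with $C_i$ in the role of $D_1$. Lemma 4.3(ii), with $Z=\Lambda_d$, gives $(B_d)$. At the only fixed point of $T$, a step onto $C_i$ has output $q$. Hence $\widehat T$ diverges by Lemma 4.3(i).

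For $n>4$, take the product of each set with $R^{n-4}$. ■

By Theorem 5.3(c), three sets cannot be replaced by two. Our last result compares the general algorithmic scheme of [9] with the two algorithms that it generalizes.

**Theorem 7.2** There are five closed convex sets in $R^4$ on which every string-averaging operator and every BIP operator converges, while the scheme

$$T=\left(\tfrac12P_3+\tfrac12P_4P_5\right)\left(\tfrac12P_1+\tfrac12P_2\right) \tag{19}$$

diverges.

**Proof.** Start in $R^3$ with $D_i=E(c_i,v_i,\rho)$, and the sets $F_i$ and $N_i$ of Section 4.3, where

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $c_i$ | $(-2,1)$ | $(-2,-1)$ | $(2,1)$ | $(2,-1)$ | $(1,-2)$ |
| $v_i$ | $(4,-1)$ | $(4,1)$ | $(-4,-1)$ | $(-1,-1)$ | $(-3,2)$ |

The rays $\{c_i+\tau v_i\mid\tau\ge0\}$ intersect only in the following **crossing pairs**.

| Pair | $\{1,2\}$ | $\{1,3\}$ | $\{2,5\}$ | $\{3,5\}$ | $\{4,5\}$ |
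|---|---|---|---|---|---|
| Point | $a=(2,0)$ | $b=(0,\frac12)$ | $(-\frac{10}{11},-\frac8{11})$ | $(-2,0)$ | $c_5$ |

Neither $a$ nor $b$ lies on $[c_i,c_j]$ for a crossing pair $\{i,j\}$. As $\rho\to0$, each $D_i$ shrinks to $c_i$. We may thus fix $\rho$ so small that the $D_i$ are pairwise disjoint and the following hold.

(a) For $i\le3$, $F_i$ meets no $N_j$ with $j\ne i$. Also, $N_1$ meets no $F_j$ with $j\ne1$.

(b) Distinct sets $N_i$ and $N_j$ meet only for crossing pairs, so no three have a common point. Moreover, $N_1\cap N_2=\{a\}$ and $N_1\cap N_3=\{b\}$.

(c) Neither $a$ nor $b$ lies in $\operatorname{conv}(F_i\cup F_j)$ for a crossing pair.

The required problem is this one lifted at $c_1$.

In $R^3$, the first block of (19) sends $a$ to $\frac12(c_1+c_2)=(-2,0)$. The second block sends this point to $\frac12(c_3+c_4)=a$. By Lemma 3.4, $a$ is the only fixed point of $T$. Since $P_1a=c_1$, Lemma 4.3(i) shows that $\widehat T$ diverges.

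Now let $S$ be a string-averaging or BIP operator. If it uses only one set, then $\widehat S$ is a projection and converges. Assume that it uses at least two. It has a fixed point $x$ in the compact convex invariant set $\operatorname{conv}(\bigcup_iD_i)\cap\{w\ge0\}$. By Lemma 4.3(i), it suffices to exclude a step onto $D_1$ at $x$ with output $c_1$. Suppose that there is one.

Within $\{w\ge0\}$, a projection ends on the floor only if it starts there, and a positive average lies on the floor only if all its terms do. Tracing back from the output $c_1$ shows that $x$ is on the floor. Tracing back from $Sx=x$ then shows that all steps are on the floor. By Lemma 4.4, every step onto $D_i$ has its input in $N_i$ and its output in $F_i$.

Suppose that $S$ is a string-averaging operator. By (a), a string containing the index 1 contains no other index. Thus one string starts with 1 and another starts with a different index, so $x\in\{a,b\}$ by (b). If $x=a$, all strings start with 1 or 2, and by (a) they end in $F_1\cup F_2$. If $x=b$, they likewise end in $F_1\cup F_3$. In both cases $Sx=x$ contradicts (c).

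Suppose that $S$ is a BIP operator, and order its blocks cyclically. If a block consisted of the index 1 alone, then by (a) so would the next block, and hence all blocks. Therefore some block contains 1 and another index, and its input is $a$ or $b$. This input is the output of the preceding block, whose indices lie in a crossing pair by (b). This again contradicts (c). ■

Theorem 7.2 concerns the convergence of each operator separately, without a common bound, so Theorem 5.3(b) does not settle its analogue in $R^3$. We do not know whether that analogue holds.
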